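\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm,times}
\usepackage[round]{natbib}

\renewcommand{\vec}{\bm}
\newcommand{\dotp}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\proof}{\noindent\textbf{Proof. }}
\newcommand{\qed}{\hbox{}\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\title{Non-equispaced B-spline knots that forgive the wavelet crime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using observations as fine scaling coefficients is known as the wavelet crime.
It is tolerated on equispaced knots, where the samples of a polynomial are the
B-spline coefficients of another polynomial and therefore produce no details.
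Jansen (2016) argued that this property is lost on non-equispaced knots. We
determine how far it extends, for B-splines of degree $d\geq2$ with simple
knots, on the interior interval. There are three results. The first is a
construction. For odd $d$, the property holds on every grid with
$x_{k+1}+x_{k-1}=\alpha x_k+\beta$. These Askey-Wilson grids include the
Chebyshev, quadratic and geometric grids. For even $d$, it holds on the same
grids with samples at the midpoints. The second result is a classification,
for grids of at least $4d+10$ knots. If $d\geq3$, then no other grid has the
property, wherever the distinct samples are taken. If the samples may also be
rescaled, then for every $d\geq2$ the admissible grids are exactly the elliptic
grids known from Poncelet's theorem. The third result is a lower bound with a
matching upper bound. For samples at the knots of a sufficiently fine grid, the
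defect in the property is comparable to the residual in a linear recurrence for
the knots, apart from an exponentially decaying boundary term.
\end{abstract}

\subsubsection*{Keywords}
B-spline; wavelet crime; non-equispaced; prefilter; Askey-Wilson grid; elliptic grid

\subsubsection*{AMS classification}
42C40; 65T60; 41A15; 65D07; 33D45

\section{Introduction}

A wavelet transform expects scaling coefficients at its input, whereas an
experiment delivers function values. \citet{strang96} call it the wavelet crime
to identify the two. On equispaced knots the damage is limited by a consequence
of the Strang-Fix conditions: if the translates of a compactly supported
scaling function reproduce the polynomials of degree $d$, then the samples of
such a polynomial are the coefficients of another one \citep{deboor87}. The
function is slightly blurred \citep{sweldens94}, but the transform keeps all
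its vanishing moments when it is applied to the raw data. The noise in those
data also enters the transform unchanged.

\citet{jansen16} constructed B-spline wavelet transforms on non-equispaced
knots by lifting; see \citet{bittner16} for a related construction and
\citet{jansen23} for an extension beyond polynomials. In his Section 4.3 he
argues that the crime cannot be forgiven on such knots, because even the
coefficients of $f(x)=x$ are no longer the values of a polynomial at the knots.
He therefore inserts a banded prefilter, which is designed to be close to the
identity so that it distorts the noise as little as possible. Local prefilters
that reproduce polynomials exist on all knots, in the form of
quasi-interpolants \citep{lyche75}.

This paper asks when the prefilter can be the identity itself, or at least a
diagonal matrix. Geometric knots are an expected case, since their B-splines
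are dilations of one function. It turns out that there are further cases, in
which the B-splines are neither translations nor dilations of each other. For
every even order, the crime is forgivable on the Chebyshev knots, and more
generally on all Askey-Wilson grids.

The main contribution is the converse, for degree $d\geq2$ and at least $4d+10$
knots. Suppose that every coefficient is a nonzero multiple of one function
value, and that the sampling points are distinct but otherwise free. Such a
rule can map polynomials of degree $d$ to polynomials if and only if the points
$(x_k+x_{k+1},x_kx_{k+1})$ lie on a conic. This condition is the same for all
degrees. Without rescaling, and for $d\geq3$, only the Askey-Wilson grids
remain. The second part of the paper makes the obstruction quantitative for
samples at the knots. On $n$ smoothly spaced knots, the defect is either zero
or of exact order $n^{-2}$ for even orders, and either zero or of exact order
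$n^{-1}$ for odd orders. On uniformly distributed random knots it has order
$(\log n)/n$, with probability tending to one.

The grids themselves are classical in the theory of special functions
\citep{nikiforov91,spiridonov07}, and the constructions below use ideas from
there and from geometry. The algebra behind Theorem \ref{thm:AW} is the
reflection symmetry of the Askey-Wilson monomials; see
\citet[(3.3)]{rosengren07}. Proposition \ref{prop:factor} is a form of
Darboux's theorem on the intersections of the sides of a Poncelet polygon; see
also \citet{schwartz07}.

The closest converse results that we know are those of \citet{magnus88} and
\citet{vinet08}. They characterise Askey-Wilson grids by the action of a
two-point or three-point difference operator on polynomials of each degree.
Vinet and Zhedanov first derive a symmetric biquadratic relation between
neighbouring points and then inspect it at infinity, and we follow that order
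of argument. Their hypotheses are not available here. A B-spline coefficient
depends on $d$ knots, the sampling points are unknown, and only one polynomial
space is assumed to be preserved. We obtain the biquadratic relation from an
identity between cross ratios instead. Lower bounds for the error of
Schoenberg's operator, which is a particular one-point rule, were given by
\citet{nagler16}. They concern the distance from the output to the input, that
is, the blur. The bound in this paper concerns the distance from the output to
\emph{all} polynomials. To our knowledge, neither this bound nor the
classification has appeared before.

Section \ref{sec:prelim} collects definitions and known facts. Section
\ref{sec:construct} constructs the forgivable rules, and Section
\ref{sec:classify} proves that the list of grids is complete. Section
\ref{sec:defect} bounds the defect on general grids. Two computations are
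deferred to the appendices.

\section{B-splines and one-point rules}
\label{sec:prelim}

\subsection{B-splines at the finest scale}

Only the finest grid matters, so the scale index is omitted. Let $d\geq2$ be
the degree and $\widetilde p=d+1$ the order. Let $\Pi_q$ denote the real
polynomials of degree at most $q$. The grid is
\[
x_1<x_2<\dots<x_n,\qquad h_k=x_{k+1}-x_k,\qquad K=n-d,
\]
where $n\geq2d+8$ throughout. Add any two outer knots $x_0<x_1$ and
$x_{n+1}>x_n$. For $k=0,\dots,K$, let $N_k$ be the B-spline with knots
$x_k,\dots,x_{k+d+1}$. On the \emph{interior interval} $I=[x_d,x_{K+1}]$, these
functions are non-negative and linearly independent, they sum to one, and they
do not depend on the outer knots.

We call $x_{k+1},\dots,x_{k+d}$ the $k$th \emph{window}, and put
$\omega_k(z)=\prod_{i=1}^d(z-x_{k+i})$. The identity of \citet{marsden70} reads
\begin{equation}
(z-x)^d=\sum_{k=0}^K\omega_k(z)N_k(x),\qquad x\in I.
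\label{eq:marsden}
\end{equation}
Let $\lambda_k(P)$ be the coefficient of $N_k$ in $P\in\Pi_d$, and let $e_q$ be
the $q$th elementary symmetric function. Expanding (\ref{eq:marsden}) around
any point $\xi$ gives
\begin{equation}
\lambda_k(P)=\sum_{q=0}^d\frac{(d-q)!}{d!}\,
e_q(x_{k+1}-\xi,\dots,x_{k+d}-\xi)\,P^{(q)}(\xi).
\label{eq:coef}
\end{equation}
In particular, the \emph{power coefficients} are
$\lambda_k(x^q)=e_q(x_{k+1},\dots,x_{k+d})/\binom dq$. We also need the local
stability of B-splines \citep[Chapter XI]{deboor01}: if
$[x_k,x_{k+d+1}]\subset I$, then
\begin{equation}
|s_k|\leq C_d\max_{x\in[x_k,x_{k+d+1}]}\Big|\sum_is_iN_i(x)\Big|,
\label{eq:stable}
\end{equation}
where $C_d$ depends on $d$ only.

\subsection{One-point rules}

\begin{definition}(forgivable rule)
A one-point rule consists of distinct real nodes $t_0,\dots,t_K$ and nonzero
real weights $w_0,\dots,w_K$. It assigns to $f$ the scaling coefficients
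$s_k=w_kf(t_k)$ and the spline $Vf=\sum_ks_kN_k$ on $I$. The rule is
\emph{forgivable} if $V\Pi_d\subset\Pi_d$.
\end{definition}

The nodes need not be ordered or close to the knots. The crime as considered by
\citet{jansen16} has $w_k=1$ and $t_k=x_{k+c}$, with
$c=\lfloor\widetilde p/2\rfloor$. This node is the centre of its window if the
order is even, and it is off centre if the order is odd.

Away from the boundaries, a detail coefficient at any scale of a B-spline
wavelet transform is a combination $\sum_k\gamma_ks_k$ that annihilates the
power coefficients \citep[Proposition 2]{jansen16}. For a forgivable rule it
then annihilates polynomial data. If the nodes with $\gamma_k\neq0$ lie in an
interval of length $H$, Taylor's theorem gives the full order of decay,
\[
\Big|\sum_k\gamma_kw_kf(t_k)\Big|\leq
\frac{H^{d+1}}{(d+1)!}\,\norm{f^{(d+1)}}_\infty\sum_k|\gamma_kw_k|.
\]
For any other rule, some polynomial is turned into a spline with a genuine
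knot. A transform that removes this knot must produce a nonzero detail.

\begin{lemma}(algebraic form)
\label{lemma:F}
A rule is forgivable if and only if there is a real polynomial $F(z,t)$, of
degree at most $d$ in each variable, with
\begin{equation}
\omega_k(z)=w_kF(z,t_k),\qquad k=0,\dots,K.
\label{eq:F}
\end{equation}
\end{lemma}
\proof The vectors $(w_kf(t_k))_k$ with $f\in\Pi_d$ form a space of dimension
$d+1$. So do the vectors $(\lambda_k(P))_k$ with $P\in\Pi_d$, and by
(\ref{eq:marsden}) this second space is spanned by the vectors
$(\omega_k(z))_k$, $z\in\RR$. Forgivability says that the first space is
contained in the second. Equation (\ref{eq:F}) says that the second is
contained in the first. \qed

The same dimension count shows that the $\omega_k$ span $\Pi_d$, so the
coefficient matrix of $F$ is invertible. Hence $t\mapsto F(\cdot,t)$
parametrises a \emph{rational normal curve} $\Gamma$ in the projective space of
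complex polynomials of degree at most $d$. Here $t$ ranges over
$\mathbb C\cup\{\infty\}$, and polynomials in $t$ are read as homogeneous forms
where necessary. Distinct points of such a curve are in general position, and
through $d+3$ points in general position there passes exactly one rational
normal curve \citep[Theorem 1.18]{harris92}. Thus any $d+3$ windows determine
$\Gamma$, and the nodes of two forgivable rules differ by a M\"obius
transformation.

If all weights are one, the coefficient of $z^d$ in $F$ is identically one.
Then $t=\infty$ gives the only point of $\Gamma$ that has degree less than $d$.
In particular, the nodes of two forgivable rules with unit weights differ by an
affine map.

\subsection{Three classes of grids}

\begin{definition}(geometric, Askey-Wilson and elliptic grids)
The grid is
\begin{enumerate}
\item \emph{geometric} if $x_{k+1}=\alpha x_k+\beta$ for $1\leq k\leq n-1$, with
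constants $\alpha,\beta$;
\item \emph{Askey-Wilson} if $x_{k+1}+x_{k-1}=\alpha x_k+\beta$ for
$2\leq k\leq n-1$, with constants $\alpha,\beta$;
\item \emph{elliptic} if $\Phi(x_k,x_{k+1})=0$ for $1\leq k\leq n-1$, with a
nonzero real polynomial
\begin{equation}
\Phi(y,z)=\phi_1y^2z^2+\phi_2yz(y+z)+\phi_3(y^2+z^2)+\phi_4yz+\phi_5(y+z)+\phi_6.
\label{eq:Phi}
\end{equation}
\end{enumerate}
\end{definition}

Equispaced grids count as geometric, and geometric grids are Askey-Wilson. On
an Askey-Wilson grid the gaps satisfy $h_{k+1}+h_{k-1}=\alpha h_k$, so
$\alpha>0$. Such a grid is elliptic, with
\begin{equation}
\Phi(y,z)=y^2+z^2-\alpha yz-\beta(y+z)+\gamma
\label{eq:PhiAW}
\end{equation}
for a suitable $\gamma$. Indeed, $\Phi(x_k,x_{k+1})-\Phi(x_{k-1},x_k)$ equals
$(x_{k+1}-x_{k-1})(x_{k+1}+x_{k-1}-\alpha x_k-\beta)=0$. Generic elliptic grids
are equispaced samples of an elliptic function, which explains the name
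\citep{spiridonov07}.

A grid is elliptic precisely when the points
\[
\vec p_k=(x_k+x_{k+1},\,x_kx_{k+1})
\]
lie on a conic. The segment from $\vec p_{k-1}$ to $\vec p_k$ has slope $x_k$
and touches the parabola $\{(2x,x^2)\}$. The polygon is therefore inscribed in
one conic and circumscribed about another, as in Poncelet's theorem.

Both the abscissae and the slopes of the polygon increase strictly, so no three
vertices are collinear. Consequently, the conic is nondegenerate. It does not
contain the line $\{(x_k+z,x_kz):z\in\RR\}$, so $\Phi(x_k,\cdot)$ is not the
zero polynomial. Writing $A(y)=\phi_1y^2+\phi_2y+\phi_3$, we obtain
\begin{equation}
\Phi(x_k,z)=A(x_k)(z-x_{k-1})(z-x_{k+1}),\qquad A(x_k)\neq0,
\qquad 2\leq k\leq n-1.
\label{eq:neighbours}
\end{equation}
If $A$ is constant, then $\phi_1=\phi_2=0$, and comparing the coefficients of
$z$ in (\ref{eq:neighbours}) shows that the grid is Askey-Wilson.

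\section{Forgivable rules on non-equispaced knots}
\label{sec:construct}

\subsection{Unweighted samples on Askey-Wilson grids}

\begin{thm}(samples as coefficients)
\label{thm:AW}
On an Askey-Wilson grid, let $w_k=1$ and let $t_k$ be the median of the $k$th
window. This is the central knot if $d$ is odd, and the midpoint of the two
central knots if $d$ is even. Then $V\Pi_q=\Pi_q$ for $q=0,\dots,d$. On a
geometric grid the same holds with $t_k=x_{k+c}$, for any fixed
$c\in\{1,\dots,d\}$.
\end{thm}
\proof It suffices to show that $e_q$, evaluated on the $k$th window, is a
fixed polynomial of degree at most $q$ in $t_k$. The coefficient vectors of
$\Pi_q$ are then contained in the sample vectors of $\Pi_q$, and both spaces
have dimension $q+1$.

The recurrence is the same in both directions. Hence there are affine functions
$L_i$, independent of $l$, with $x_{l\pm i}=L_i(x_l,x_{l\pm1})$.

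Let $d$ be odd and $t_k=x_l$. Then $e_q$ is a polynomial of degree at most $q$
in $x_{l-1},x_l,x_{l+1}$, symmetric in $x_{l-1}$ and $x_{l+1}$. By
(\ref{eq:PhiAW}) and (\ref{eq:neighbours}),
\[
x_{l-1}+x_{l+1}=\alpha t_k+\beta,\qquad x_{l-1}x_{l+1}=t_k^2-\beta t_k+\gamma,
\]
which proves the claim. Let $d$ be even and $2t_k=x_l+x_{l+1}$. Now $e_q$ is a
symmetric polynomial of degree at most $q$ in $x_l$ and $x_{l+1}$. The claim
follows because (\ref{eq:PhiAW}) gives
$(\alpha+2)x_lx_{l+1}=4t_k^2-2\beta t_k+\gamma$, with $\alpha+2>0$. On a
geometric grid, finally, each knot of the window is a fixed affine function of
$x_{k+c}$. \qed

\subsection{Weighted samples on elliptic grids}

The next result groups the knots of a window in pairs around its centre. The
resultant $\Res_y$ is that of two polynomials of formal degree two in $y$, so
that
\begin{equation}
\Res_y\big(a(y-y_1)(y-y_2),\Phi(y,z)\big)=a^2\,\Phi(y_1,z)\,\Phi(y_2,z).
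\label{eq:res}
\end{equation}

\begin{prop}(factorisation on an elliptic grid)
\label{prop:factor}
Every elliptic grid has a forgivable rule. Its polynomial $F$ can be taken as
\[
F=(z-t)\,G_2G_4\cdots G_{d-1}\quad(d\text{ odd}),\qquad
F=G_1G_3\cdots G_{d-1}\quad(d\text{ even}),
\]
where the real polynomials $G_r(z,t)$ have degree at most two in each variable
and satisfy the following.
\begin{enumerate}
\item If $d$ is odd, then $G_0=(z-t)^2$ and $G_2=\Phi(t,z)$, and $t_k$ is the
central knot of the $k$th window.
\item If $d$ is even, then $G_{-1}=G_1=\pi_0(t)z^2-\pi_1(t)z+\pi_2(t)$, where
$(\pi_1/\pi_0,\pi_2/\pi_0)$ is a quadratic parametrisation of the conic, and
$t_k$ is the parameter of $\vec p_{k+d/2}$.
\item For $1\leq r\leq d-3$ with $d-r$ odd,
\begin{equation}
\Res_y\big(G_r(y,t),\Phi(y,z)\big)=G_{r-2}(z,t)\,G_{r+2}(z,t).
\label{eq:step}
\end{equation}
\end{enumerate}
\end{prop}
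\proof See Appendix \ref{app:factor}.

\subsection{Examples}

\subsubsection{Chebyshev knots}

Let $x_k=-\cos((k-1)\vartheta)$, with $\vartheta=\pi/(n-1)$. The ratio of the
largest to the smallest gap has order $n$. Yet the grid is Askey-Wilson, with
$\alpha=2\cos\vartheta$, $\beta=0$ and $\gamma=-\sin^2\vartheta$. For cubic
B-splines, and with $\kappa=3/(1+2\cos\vartheta)$, the crime gives
\[
V1=1,\qquad Vx=\kappa x,\qquad
Vx^2=\kappa\big(x^2+\tfrac13\sin^2\vartheta\big),\qquad
Vx^3=x^3+\kappa x\sin^2\vartheta .
\]
As on equispaced knots, there is a blur of order $n^{-2}$, and the output is
exactly a polynomial.

\subsubsection{Other grids}

The grids $x_k=k^2$ and $x_k=\sinh(\varphi+k\vartheta)$ are Askey-Wilson as
well. The grid $x_k=\tan(\varphi+k\vartheta)$, with all angles in
$(-\pi/2,\pi/2)$, is elliptic, with $\Phi=(y-z)^2-(1+yz)^2\tan^2\vartheta$. For
cubic B-splines on these Cauchy quantiles, the observation at a knot $x$ only
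has to be divided by $A(x)=1-x^2\tan^2\vartheta$.

\section{Main contribution: the classification of the grids}
\label{sec:classify}

\begin{thm}(classification)
\label{thm:class}
Let $d\geq2$ and $n\geq4d+10$.
\begin{enumerate}
\item A forgivable rule exists if and only if the grid is elliptic.
\item For $d\geq3$, a forgivable rule with unit weights exists if and only if
the grid is Askey-Wilson. For $d=2$, it exists if and only if the points
$\vec p_k$ lie on a parabola.
\item Let $1\leq c\leq d$. If $2c=d+1$, the rule $s_k=f(x_{k+c})$ is forgivable
if and only if the grid is Askey-Wilson. For every other $c$, it is forgivable
if and only if the grid is geometric.
\end{enumerate}
\end{thm}

Apart from the statement on parabolas, sufficiency is contained in Section
\ref{sec:construct}. The following subsections prove the rest.

\subsection{A conic through the inner vertices}

Consider any forgivable rule. We have $\omega_k(x_l)=0$ exactly when
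$l-d\leq k\leq l-1$. By (\ref{eq:F}), it follows that
\[
F(x_l,t)=\kappa_l\prod_{i=1}^d(t-t_{l-i}),\qquad\kappa_l\neq0,\qquad
d\leq l\leq K+1 .
\]
So knots and nodes play dual roles. For $d+4\leq l\leq K$ and $0\leq k\leq3$ we
find
\[
\frac{\omega_k(x_{l+1})}{\omega_k(x_l)}
=\frac{\kappa_{l+1}}{\kappa_l}\cdot\frac{t_k-t_l}{t_k-t_{l-d}},
\]
where all factors are nonzero and the weights have cancelled. Dividing the
equation for $k+1$ by the one for $k$ also removes the $\kappa_l$. Since
$\omega_{k+1}(z)/\omega_k(z)=(z-x_{k+d+1})/(z-x_{k+1})$, the result is
\begin{equation}
\chi(x_l,x_{l+1};x_{k+1},x_{k+d+1})=\chi(t_{l-d},t_l;t_k,t_{k+1}),\qquad k=0,1,2,
\label{eq:cross}
\end{equation}
where $\chi(a,b;a',b')=(a-a')(b-b')/[(a-b')(b-a')]$ is the cross ratio.

This relation becomes linear in suitable coordinates. For $a\neq b$, and for
$\vec u,\vec u'\in\RR^3$, put
\[
\vec v(a,b)=\frac{(1,\,a+b,\,ab)}{b-a},\qquad
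\dotp{\vec u,\vec u'}=u_1u_1'-2u_0u_2'-2u_2u_0'.
\]
The bilinear form is nondegenerate, and $\dotp{\vec v(a,b),\vec v(a,b)}=1$.
Direct expansion gives $\dotp{\vec v(a,b),\vec v(b,b')}=-1$, and, for four
distinct points,
\begin{equation}
\dotp{\vec v(a,b),\vec v(a',b')}
=\frac{1+\chi(a,b;a',b')}{1-\chi(a,b;a',b')}\neq-1 .
\label{eq:form}
\end{equation}
Thus (\ref{eq:cross}) says that, for $k=0,1,2$,
\[
\dotp{\vec v(t_{l-d},t_l),\vec v(t_k,t_{k+1})}
=\dotp{\vec v(x_l,x_{l+1}),\vec v(x_{k+1},x_{k+d+1})}.
\]
The three quadratics $(z-t_k)(z-t_{k+1})$ are linearly independent, as
evaluation at $t_1$ and $t_2$ shows. Hence the three vectors
$\vec v(t_k,t_{k+1})$ form a basis. Solving the equations gives a real matrix
$M$, independent of $l$, with
\[
\vec v(t_{l-d},t_l)=M\,\vec v(x_l,x_{l+1}),\qquad d+4\leq l\leq K.
\]
Because of the normalisation of $\vec v$, the quadratic form
\[
Q(\vec u)=\dotp{M\vec u,M\vec u}-\dotp{\vec u,\vec u}
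\]
vanishes at $(1,x_l+x_{l+1},x_lx_{l+1})$ for all these $l$.

Suppose that $Q$ were identically zero. Then $M$ would preserve the bilinear
form, so that for $l=d+4$,
\[
\dotp{\vec v(t_{l-d},t_l),\vec v(t_{l+1-d},t_{l+1})}
=\dotp{\vec v(x_l,x_{l+1}),\vec v(x_{l+1},x_{l+2})}=-1 .
\]
The four nodes on the left are distinct because $d\geq2$, and this contradicts
(\ref{eq:form}). So $Q\neq0$, and the subgrid $x_{d+4},\dots,x_{K+1}$ is
elliptic. Let $\Phi$ be its polynomial.

\subsection{Extension to all knots}

The subgrid has $K-d-2\geq2d+8$ knots, so Proposition \ref{prop:factor} applies
to it. It contains more than $d+3$ windows. The curve from that proposition
therefore coincides with the curve $\Gamma$ of the given rule. Hence
\emph{every} $\omega_k$ of the full grid is a multiple of the product in
Proposition \ref{prop:factor} at some value of $t$. As $\omega_k$ has $d$
simple roots, all factors have full degree in $z$ at that value, and their
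roots are distinct.

Call $y$ and $z$ \emph{related} if $\Phi(y,z)=0$. By (\ref{eq:res}) and
(\ref{eq:step}), every root of $G_{r+2}$ is related to a root of $G_r$. For odd
$d$, both roots of $G_2$ are related to the root of $z-t$. For even $d$, the
two roots of $G_1$ are related to each other. In every window, therefore, each
knot is related to another knot of the same window.

Now let $x_a,\dots,x_b$ be a stretch that contains the subgrid and in which
consecutive knots are related. If $b<n$, then $x_{b+1}$ is related to some
$x_i$ with $b-d+2\leq i\leq b$. For $a<i<b$, equation (\ref{eq:neighbours})
shows that $x_i$ is related to $x_{i-1}$ and $x_{i+1}$ only. Hence $i=b$, and
the stretch extends to the right. It extends to the left in the same way. This
proves part 1.

\subsection{Unit weights}

Let $d\geq3$, and suppose that a rule with unit weights is forgivable. By part
1, we can parametrise $\Gamma$ as in Proposition \ref{prop:factor}. Only one
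point of $\Gamma$ has degree less than $d$. The leading coefficients in $z$ of
the factors of $F$, read as forms in $t$, therefore have all their zeros at one
common point of $\mathbb C\cup\{\infty\}$.

If $d$ is odd, the factor $z-t$ places this point at $t=\infty$. So the leading
coefficient $A(t)$ of $G_2$ has no finite zero, and it is constant.

If $d$ is even, the leading coefficients $a_1(t)$ of $G_1$ and $a_3(t)$ of
$G_3$ have the same double zero, so they are proportional. Compare the
coefficients of $z^4$ in (\ref{eq:step}) for $r=1$ and $t=t_k$. With $l=k+d/2$,
this gives
\[
A(x_l)A(x_{l+1})=a_3(t_k)/a_1(t_k),
\]
which is a nonzero constant. Hence $A(x_l)=A(x_{l+2})=A(x_{l+4})$, and again
the quadratic $A$ is constant. In both cases the grid is Askey-Wilson.

For $d=2$ and unit weights, (\ref{eq:F}) says that
$\vec p_{k+1}=(\pi_1(t_k),\pi_2(t_k))$ with $\pi_1,\pi_2\in\Pi_2$. The
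nondegenerate curves of this form are exactly the parabolas. This proves part 2.

\subsection{Samples at the knots}

Suppose that $s_k=f(x_{k+c})$ is forgivable. If $d=2$, then $F(t,t)$ vanishes
at all nodes, and so it vanishes identically. As $F$ is monic in $z$, it has
the form $(z-t)(z-at-b)$. One knot of each window is thus a fixed affine
function of the other, and the grid is geometric.

If $d\geq3$, the grid is Askey-Wilson by part 2, and only the case $2c\neq d+1$
remains. The nodes $x_{k+c}$ differ from the medians by an affine map. By the
proof of Theorem \ref{thm:AW}, the sum of the $k$th window is then affine in
$x_{k+c}$. Taking differences gives a constant $a$ with
\begin{equation}
\sum_{j\in W}h_{l+j}=a\,h_l\quad(l=c,\,c+1),\qquad W=\{1-c,\dots,d-c\}.
\label{eq:W}
\end{equation}
Define $u_0=0$, $u_1=1$ and $u_{j+1}+u_{j-1}=\alpha u_j$. Then $u_{-j}=-u_j$
and $h_{l+j}=u_jh_{l+1}-u_{j-1}h_l$. The Wronskian $u_{j+1}h_{j+1}-u_jh_{j+2}$
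has the constant value $h_1>0$, so by induction $u_j>0$ for $1\leq j\leq d$.
The set $W$ contains zero and is not symmetric, whence $\sum_{j\in W}u_j\neq0$.
Now (\ref{eq:W}) implies $h_{c+1}/h_c=h_{c+2}/h_{c+1}$. By the recurrence, all
gaps belong to this geometric progression, so the grid is geometric. This
completes the proof of Theorem \ref{thm:class}. \qed

\section{The defect on general knots}
\label{sec:defect}

Theorem \ref{thm:class} does not exclude that the crime is nearly forgivable on
grids of a quite different kind. This section excludes it for samples at the
knots.

\subsection{Matching lower and upper bounds}

Normalise the grid by $x_1=0$ and $x_n=1$, and let $\Delta=\max_kh_k$. Fix
$c\in\{1,\dots,d\}$ and let $Vf=\sum_kf(x_{k+c})N_k$. The \emph{defect} of this
rule is
\[
\delta=\max_{0\leq q\leq d}\ \min_{P\in\Pi_d}\ \norm{Vx^q-P}_{L_\infty(I)} .
\]
It vanishes exactly when the rule is forgivable. Put $\nu=2$ if $2c=d+1$, and
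$\nu=1$ otherwise. Let $D$ be the difference of order $\nu$, that is,
\[
Dx_k=x_{k+1}-x_k\quad(\nu=1),\qquad Dx_k=x_{k+1}-2x_k+x_{k-1}\quad(\nu=2).
\]
After omitting $s$ knots at each end, the \emph{residual} of the grid is
\[
\rho_s=\min_{\ell\in\Pi_1}\ \max_{k\in\KK_s}|Dx_k-\ell(x_k)|,\qquad
\KK_s=\{\nu+s,\dots,n-1-s\}.
\]
It does not increase with $s$, and $\rho_0\leq\Delta$. The grids with
$\rho_0=0$ are the geometric grids if $\nu=1$ and the Askey-Wilson grids if
$\nu=2$.

\begin{thm}(defect and residual)
\label{thm:defect}
For every $d\geq2$ there are constants $C>0$, $\Delta_0>0$ and $0<\theta<1$,
depending on $d$ only, such that every grid with $\Delta\leq\Delta_0$ satisfies
\[
C^{-1}\rho_s-\theta^s\rho_0\ \leq\ \delta\ \leq\ C\rho_0
\]
for all integers $0\leq s\leq1/(8\Delta)$.
\end{thm}

No assumption is made on the ratios of the gaps. In the proof, $C$ and the
constants in $\mathcal O(\cdot)$ depend on $d$ only, and $\Delta_0$ is taken
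sufficiently small. Let $\norm P$ denote the largest absolute value of a
coefficient of the polynomial $P$. The mean value theorem and the equivalence
of norms give
\begin{equation}
\norm P\leq C\max\{|P(x_k)|:\ 1/4\leq x_k\leq3/4\},\qquad P\in\Pi_{2d}.
\label{eq:norming}
\end{equation}

With $W$ as in (\ref{eq:W}), define the Laurent polynomial
$g(\zeta)=\sum_ig_i\zeta^i$ by
\begin{equation}
\frac1d\sum_{j\in W}(\zeta^j-1)=g(\zeta)\cdot
\begin{cases}\zeta-1,&\nu=1,\\ \zeta-2+\zeta^{-1},&\nu=2.\end{cases}
\label{eq:g}
\end{equation}
Then $g(1)=(d+1-2c)/2$ if $\nu=1$, and $g(1)=\sum_{j\in W}j^2/(2d)$ if $\nu=2$.
Both values are nonzero. At all other points of the unit circle, the left hand
side of (\ref{eq:g}) has a negative real part, because $W$ contains $1$ or
$-1$. So $g$ has no zeros on the unit circle, and there
\begin{equation}
1/g(\zeta)=\sum_{i\in\mathbb Z}\check g_i\zeta^i,\qquad
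|\check g_i|\leq C\theta_1^{|i|},\qquad0<\theta_1<1 .
\label{eq:ginv}
\end{equation}

The next lemma expands the coefficients of a polynomial around the recurrence
that fits the grid best. It is essential that its remainder is small compared
to the residual, however small the residual may be.

\begin{lemma}(linearised coefficients)
\label{lemma:lin}
Let $s\leq1/(8\Delta)$, let $\ell$ attain $\rho=\rho_s$, and put
$r_k=Dx_k-\ell(x_k)$ for $k\in\KK_s$ and $r_k=0$ otherwise. There is a linear
map $R:\Pi_d\to\Pi_d$ with $R=\mathrm{Id}+\mathcal O(\Delta)$ such that
\begin{equation}
\lambda_{k-c}(P)=(RP)(x_k)+a_kP'(x_k)+b_kP''(x_k)+\mathcal O(\Delta\rho\norm P)
\label{eq:lin}
\end{equation}
whenever $k+W\subset\{1+s,\dots,n-s\}$. Here $a_k=\sum_ig_ir_{k+i}$. If
$\nu=1$, then $b_k=0$. If $\nu=2$, then $b_k=\mathcal O(\rho)$ and
\begin{equation}
b_{k+1}-b_k=-\frac{g(1)}{d-1}\,h_k(r_k+r_{k+1}),\qquad k,k+1\in\KK_s .
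\label{eq:b}
\end{equation}
\end{lemma}
\proof See Appendix \ref{app:lin}.

\subsection{Proof of Theorem \ref{thm:defect}}

For the upper bound, apply Lemma \ref{lemma:lin} with $s=0$ and $P=R^{-1}x^q$.
All B-spline coefficients of $Vx^q-P$ are then $\mathcal O(\rho_0)$. As the
B-splines are non-negative and sum to one, $\delta\leq C\rho_0$.

For the lower bound, we show that omitting a fixed number of further knots
halves the residual, up to a multiple of $\delta$. Let $Tx^q$ be a best
approximation from $\Pi_d$ to $Vx^q$ on $I$, and extend $T$ linearly to
$\Pi_d$. Since $Vx^q=x^q+\mathcal O(\Delta)$ on $I$, we have
$T=\mathrm{Id}+\mathcal O(\Delta)$, so $T$ has a bounded inverse. The stability
bound (\ref{eq:stable}), applied to $VT^{-1}P-P$, gives
\[
\lambda_{k-c}(P)=(T^{-1}P)(x_k)+\mathcal O(\delta\norm P),\qquad k\in\KK_{2d}.
\]
Fix $s\leq1/(8\Delta)$, and put $\rho=\rho_s$, $\varepsilon=\delta+\Delta\rho$
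and $U=T^{-1}-R$. Comparison with (\ref{eq:lin}) yields
\begin{equation}
a_kP'(x_k)+b_kP''(x_k)=(UP)(x_k)+\mathcal O(\varepsilon\norm P),\qquad
k\in\KK_{s+2d},
\label{eq:U}
\end{equation}
where $UP\in\Pi_d$. We use this equation for two polynomials.

First take $P=x$, and let $a=Ux$. Then $a_k=a(x_k)+\mathcal O(\varepsilon)$ on
$\KK_{s+2d}$. As $a_k=\mathcal O(\rho)$ for all $k$, (\ref{eq:norming}) gives
$\norm a\leq C(\rho+\varepsilon)$, and hence $\Delta\norm a\leq C\varepsilon$.
Let $L\geq2d$ be an integer with $(L+2)\Delta\leq1/8$, so that $\KK_{s+L}$
contains all indices that occur in (\ref{eq:norming}). By (\ref{eq:ginv}),
\[
r_k-a(x_k)/g(1)=\sum_i\check g_i\,\big(a_{k+i}-a(x_k)\big).
\]
For $k\in\KK_{s+L}$, the bracket is $\mathcal O((1+|i|)\varepsilon)$ if
$|i|\leq L-2d$, and $\mathcal O(\rho+\varepsilon)$ otherwise. With
$\varepsilon'=\varepsilon+\theta_1^L\rho$, we conclude that
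\begin{equation}
r_k=a(x_k)/g(1)+\mathcal O(\varepsilon'),\qquad k\in\KK_{s+L},
\label{eq:r}
\end{equation}
where the constant does not depend on $L$. So the $r_k$ are close to the values
of a polynomial of degree $d$. It remains to reduce this degree to one.

If $\nu=2$, insert (\ref{eq:r}) into (\ref{eq:b}). This gives
\[
b_{k+1}-b_k=-\frac2{d-1}\int_{x_k}^{x_{k+1}}a(x)\,dx+\mathcal O(h_k\varepsilon').
\]
The gaps add up to one. Summation therefore shows that
$b_k=b(x_k)+\mathcal O(\varepsilon')$ on $\KK_{s+L}$, for a polynomial $b$ with
$b'=-2a/(d-1)$. If $\nu=1$, put $b=0$.

Now take $P=x^d$ in (\ref{eq:U}). By (\ref{eq:norming}), all coefficients of
the polynomial
\[
d\,a(x)x^{d-1}+d(d-1)\,b(x)x^{d-2}-Ux^d
\]
are $\mathcal O(\varepsilon')$. Write $a(x)=\sum_i\hat a_ix^i$. For $i\geq2$,
the term $Ux^d$ does not contribute to the coefficient of $x^{d-1+i}$. That
coefficient is
\[
d\,\hat a_i\quad(\nu=1),\qquad d\Big(1-\frac2{i+1}\Big)\hat a_i\quad(\nu=2).
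\]
Hence $\hat a_i=\mathcal O(\varepsilon')$ for all $i\geq2$. By (\ref{eq:r}),
the affine function $\ell(x)+(\hat a_0+\hat a_1x)/g(1)$ fits $Dx_k$ on
$\KK_{s+L}$ up to $\mathcal O(\varepsilon')$. In other words,
\[
\rho_{s+L}\leq C\delta+C(\Delta+\theta_1^L)\rho_s .
\]
Choose first $L$ and then $\Delta_0$ so that $C(\Delta_0+\theta_1^L)\leq1/2$
and $(L+2)\Delta_0\leq1/8$. Iteration gives
$\rho_s\leq2C\delta+2^{-\lfloor s/L\rfloor}\rho_0$, which implies the lower
bound with $\theta=2^{-1/L}$. \qed

\subsection{Smooth and random knots}

\begin{corollary}(order of the defect)
\label{cor:rates}
Fix $d\geq2$ and $c$, and let $n\to\infty$.
\begin{enumerate}
\item Let $x_k=X((k-1)/(n-1))$, where $X\in C^2[0,1]$ increases strictly from
$0$ to $1$. If $X^{(\nu)}$ is an affine function of $X$, then $\delta=0$.
Otherwise $\delta$ has exact order $n^{-\nu}$.
\item Let $x_2,\dots,x_{n-1}$ be the order statistics of independent uniform
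variables on $[0,1]$. Then, with probability tending to one,
$C^{-1}(\log n)/n\leq\delta\leq C(\log n)/n$.
\end{enumerate}
\end{corollary}
\proof Take $s=\lceil\sqrt n\rceil$, which makes $\theta^s\rho_0$ negligible.

In part 1, equispaced samples of a solution of $X^{(\nu)}=\ell(X)$ with
$\ell\in\Pi_1$ form a geometric grid if $\nu=1$ and an Askey-Wilson grid if
$\nu=2$. Then $\delta=0$ by Theorem \ref{thm:AW}. For general $X$, we have
$\Delta=\mathcal O(1/n)$ and
$(n-1)^\nu Dx_k=X^{(\nu)}((k-1)/(n-1))+o(1)$ uniformly in $k$, so
$\rho_0=\mathcal O(n^{-\nu})$, with constants that depend on $X$. Suppose that
$n^\nu\rho_s\to0$ along a subsequence. The minimisers $\ell$, multiplied by
$(n-1)^\nu$, are bounded. Any limit of them along that subsequence expresses
$X^{(\nu)}$ as an affine function of $X$.

In part 2, the gaps are distributed as $Z_k/\sum_iZ_i$, with independent
standard exponential $Z_k$. With probability tending to one, $\sum_iZ_i\leq2n$
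and $\Delta\leq2(\log n)/n$, which gives the upper bound. By
(\ref{eq:norming}) the minimiser $\ell$ has slope $\mathcal O(\Delta)$, so
\[
|Dx_{k+1}-Dx_k|\leq2\rho_s+C\Delta^2,\qquad k,k+1\in\KK_s .
\]
The event that $Z_{k-1},Z_k\leq1$ and $Z_{k+1}\geq\frac12\log n$ has
probability $(1-e^{-1})^2n^{-1/2}$. For large $n$ there are at least $n/4$
disjoint triples of consecutive indices in $\KK_s$. With probability tending to
one, the event occurs for one of them. The left hand side is then at least
$(\frac12\log n-2)/(2n)$. \qed

\section{Conclusion and outlook}

The first result shows that the usual justification of the wavelet crime does
not depend on translation invariance. For even orders it holds on Chebyshev
knots and on all other Askey-Wilson grids, so that no prefilter is needed there
to keep the vanishing moments in the interior. The second result, for at least
$4d+10$ knots, shows where this ends. Rescaling the observations adds the
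elliptic grids, and no choice of sampling points adds anything further. The
third result confirms Jansen's objection quantitatively: on fine grids, the
defect of sampling at the knots has the size of the residual in the
corresponding recurrence, apart from a boundary term.

The threshold $4d+10$ has not been optimised, and multiple knots and boundary
wavelets have not been treated. The defect measures the loss of the polynomial
property only. Its effect on a thresholded reconstruction also depends on the
stability of the transform. Two natural questions remain open. One is a version
of Theorem \ref{thm:defect} with free nodes and weights. The other is a
classification for prefilters with two or more entries per row.

\appendix
\section*{Appendices}

\section{Proof of Proposition \ref{prop:factor}}
\label{app:factor}

For $-1\leq r\leq d-1$ with $d-r$ odd, put
\[
q_{k,r}(z)=\big(z-x_{k+(d+1-r)/2}\big)\big(z-x_{k+(d+1+r)/2}\big),\qquad k=0,\dots,K.
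\]
For fixed $r$, these quadratics span $\Pi_2$. For $r=0$ this holds because they
are squares with distinct roots. For $r\geq1$, the quadratics $q_{0,r}$ and
$q_{r,r}$ share exactly one root, which is not a root of $q_{r+1,r}$. Finally,
$q_{k,-1}=q_{k,1}$.

We construct $G_r$ so that $G_r(\cdot,t_k)$ is a nonzero multiple of $q_{k,r}$
for all $k$. For odd $d$, the polynomials $G_0$ and $G_2$ have this property by
(\ref{eq:neighbours}). For even $d$, note that a nondegenerate conic with real
points has a real bijective quadratic parametrisation. Choose it so that
$t=\infty$ gives none of the $\vec p_l$. Then $G_{-1}=G_1$ has the property. In
both cases the nodes are real and distinct.

Suppose that $G_{r-2}$ and $G_r$ have been found, where $1\leq r\leq d-3$. Let
$S(z,t)$ be the resultant in (\ref{eq:step}). It has degree at most four in
each variable. By (\ref{eq:res}) and (\ref{eq:neighbours}), $S(\cdot,t_k)$ is a
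nonzero multiple of $q_{k,r-2}\,q_{k,r+2}$.

Let $a(t)$ be the coefficient of $z^2$ in $G_{r-2}$, and divide $a(t)^3S$ by
$G_{r-2}$ as a polynomial in $z$. Each of the three division steps raises the
degree in $t$ by at most two, so the remainder has degree at most ten in $t$.
It vanishes at all $K+1\geq11$ nodes, and hence it is zero. Thus $G_{r-2}$
divides $S$ over the field of rational functions of $t$.

Because the $q_{k,r-2}$ span $\Pi_2$, the three coefficients of $G_{r-2}$ are
linearly independent polynomials in $t$ of degree at most two. So they have no
common factor, and $G_{r-2}$ has degree exactly two in each variable. By Gauss'
lemma, $G_{r+2}=S/G_{r-2}$ is a real polynomial. It has degree at most two in
each variable, and $G_{r+2}(\cdot,t_k)$ is a nonzero multiple of $q_{k,r+2}$.

The product $F$ has degree at most $d$ in each variable, and $F(\cdot,t_k)$ is
a nonzero multiple of $\omega_k$. Lemma \ref{lemma:F} completes the proof. \qed

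\section{Proof of Lemma \ref{lemma:lin}}
\label{app:lin}

As $\rho\leq\Delta$, we have $|\ell(x_k)|\leq2\Delta$ on $\KK_s$, and so
$\norm\ell\leq C\Delta$ by (\ref{eq:norming}). Fix $k$ as in the lemma, and put
$y_j=x_{k+j}-x_k$ for $j\in W$. Whenever $Dy_j$ involves only indices from $W$,
\begin{equation}
Dy_j=\ell(x_k)+\ell'y_j+r_{k+j}.
\label{eq:y}
\end{equation}

We compare $y$ with a solution $\hat y$ of (\ref{eq:y}) without the last term.
If $\nu=1$, let $v_0=0$ and $Dv_j=1+\ell'v_j$, and put $\hat y_j=v_j\ell(x_k)$.
If $\nu=2$, let $u$ be the odd and $v$ the even sequence with
\[
Du_j=\ell'u_j,\quad u_0=0,\quad u_1=1,\qquad\qquad
Dv_j=1+\ell'v_j,\quad v_0=0,\quad v_1=\tfrac12,
\]
and put $\hat y_j=u_j\bar h+v_j\ell(x_k)$, where $\bar h=(h_{k-1}+h_k)/2$. The
sequences $u$ and $v$ do not depend on $k$. They are bounded on $W$, and
$u_j=j+\mathcal O(\Delta)$.

The difference $z=y-\hat y$ satisfies $Dz_j=\ell'z_j+r_{k+j}$ and $z_0=0$. If
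$\nu=2$, then also $z_{\pm1}=r_k/2$. Hence $z_j=\mathcal O(\rho)$ on $W$. By
(\ref{eq:g}), we have $d^{-1}\sum_{j\in W}z_j=\sum_ig_iDz_i$. All $y_j$ and
$\hat y_j$ are $\mathcal O(\Delta)$, so
\begin{equation}
e_1(y)=e_1(\hat y)+d\,a_k+\mathcal O(\Delta\rho),\qquad
e_q(y)=e_q(\hat y)+\mathcal O(\Delta\rho)\quad(q\geq2).
\label{eq:eq}
\end{equation}

It remains to express $e_q(\hat y)$ in terms of $x_k$. If $\nu=1$, then
$e_q(\hat y)=E_q(x_k)$ with $E_q=e_q(v)\,\ell^q\in\Pi_q$.

Let $\nu=2$, so that $d=2m+1$. Choose $\sigma\in\Pi_2$ with $\sigma'=2\ell$,
such that $\eta_i=h_{i-1}h_i-\sigma(x_i)$ vanishes at the first index of
$\KK_s$. For $i,i+1\in\KK_s$ we have
\[
h_ih_{i+1}-h_{i-1}h_i=h_i(Dx_i+Dx_{i+1}),\qquad
\sigma(x_{i+1})-\sigma(x_i)=h_i\big(\ell(x_i)+\ell(x_{i+1})\big).
\]
Therefore
\begin{equation}
\eta_{i+1}-\eta_i=h_i(r_i+r_{i+1}),\qquad|\eta_i|\leq2\rho .
\label{eq:eta}
\end{equation}
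Put $\tau=\sigma+\ell^2/4\in\Pi_2$. Then $\norm\tau\leq C\Delta$, and
\[
\bar h^2=h_{k-1}h_k+(Dx_k)^2/4=\tau(x_k)+\eta_k+\mathcal O(\Delta\rho).
\]
Define $E_q\in\Pi_q$ by
\[
\sum_qE_q(x)\zeta^q=\prod_{j=1}^m
\Big[\big(1+v_j\ell(x)\zeta\big)^2-u_j^2\,\tau(x)\zeta^2\Big].
\]
Pairing $\hat y_j$ with $\hat y_{-j}$ shows that $\sum_qe_q(\hat y)\zeta^q$ is
the same product at $x=x_k$, with $\bar h^2$ in place of $\tau(x_k)$. This
replacement leaves the coefficient of $\zeta$ unchanged. It changes the
coefficient of $\zeta^2$ by
\[
-\big(\bar h^2-\tau(x_k)\big)\sum_{j=1}^mu_j^2=-d\,g(1)\,\eta_k+\mathcal O(\Delta\rho).
\]
It changes each higher coefficient by $\mathcal O(\Delta\rho)$, because there
every monomial that contains $\tau$ contains a further factor $\ell$ or $\tau$.
We put $b_k=-g(1)\eta_k/(d-1)$, so that (\ref{eq:eta}) gives (\ref{eq:b}) and
$b_k=\mathcal O(\rho)$.

For both values of $\nu$, the polynomials $E_q\in\Pi_q$ do not depend on $k$,
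with $E_0=1$ and $\norm{E_q}\leq C\Delta$ for $q\geq1$. Hence
\[
RP=\sum_{q=0}^d\frac{(d-q)!}{d!}\,E_q\,P^{(q)}
\]
maps $\Pi_d$ into itself, and $R=\mathrm{Id}+\mathcal O(\Delta)$. Substituting
(\ref{eq:eq}) and the expressions for $e_q(\hat y)$ into (\ref{eq:coef}), with
$\xi=x_k$, gives (\ref{eq:lin}). \qed

\begin{thebibliography}{99}

\bibitem[Bittner and Brachtendorf(2016)]{bittner16}
K.~Bittner and H.~G. Brachtendorf. Fast algorithms for adaptive free-knot
spline approximation using non-uniform biorthogonal spline wavelets.
arXiv:1604.07228, 2016.

\bibitem[de Boor(1987)]{deboor87}
C.~de Boor. The polynomials in the linear span of integer translates of a
compactly supported function. \emph{Constr. Approx.}, 3:199--208, 1987.

\bibitem[de Boor(2001)]{deboor01}
C.~de Boor. \emph{A Practical Guide to Splines}. Springer, revised edition, 2001.

\bibitem[Harris(1992)]{harris92}
J.~Harris. \emph{Algebraic Geometry: A First Course}. Springer, 1992.

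\bibitem[Jansen(2016)]{jansen16}
M.~Jansen. Non-equispaced B-spline wavelets. \emph{Int. J. Wavelets
Multiresolut. Inf. Process.}, 14(6), 2016. arXiv:1502.01533.

\bibitem[Jansen(2023)]{jansen23}
M.~Jansen. Constructing wavelets by welding segments of smooth functions.
arXiv:2305.10019, 2023.

\bibitem[Lyche and Schumaker(1975)]{lyche75}
T.~Lyche and L.~L. Schumaker. Local spline approximation methods.
\emph{J. Approx. Theory}, 15:294--325, 1975.

\bibitem[Magnus(1988)]{magnus88}
A.~P. Magnus. Associated Askey-Wilson polynomials as Laguerre-Hahn orthogonal
polynomials. In \emph{Orthogonal Polynomials and their Applications}, Lecture
Notes in Math. 1329, pages 261--278. Springer, 1988.

\bibitem[Marsden(1970)]{marsden70}
M.~J. Marsden. An identity for spline functions with applications to
variation-diminishing spline approximation. \emph{J. Approx. Theory}, 3:7--49,
1970.

\bibitem[Nagler et~al.(2016)]{nagler16}
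J.~Nagler, P.~Cerejeiras, and B.~Forster. Lower bounds for the approximation
with variation-diminishing splines. \emph{J. Complexity}, 32:81--91, 2016.

\bibitem[Nikiforov et~al.(1991)]{nikiforov91}
A.~F. Nikiforov, S.~K. Suslov, and V.~B. Uvarov. \emph{Classical Orthogonal
Polynomials of a Discrete Variable}. Springer, 1991.

\bibitem[Rosengren(2007)]{rosengren07}
H.~Rosengren. An elementary approach to $6j$-symbols (classical, quantum,
rational, trigonometric, and elliptic). \emph{Ramanujan J.}, 13:131--166, 2007.
arXiv:math/0312310.

\bibitem[Schwartz(2007)]{schwartz07}
R.~E. Schwartz. The Poncelet grid. \emph{Adv. Geom.}, 7:157--175, 2007.

\bibitem[Spiridonov and Zhedanov(2007)]{spiridonov07}
V.~P. Spiridonov and A.~S. Zhedanov. Elliptic grids, rational functions, and
the Pad\'e interpolation. \emph{Ramanujan J.}, 13:285--310, 2007.

\bibitem[Strang and Nguyen(1996)]{strang96}
G.~Strang and T.~Nguyen. \emph{Wavelets and Filter Banks}. Wellesley-Cambridge
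Press, 1996.

\bibitem[Sweldens and Piessens(1994)]{sweldens94}
W.~Sweldens and R.~Piessens. Quadrature formulae and asymptotic error
expansions for wavelet approximations of smooth functions. \emph{SIAM J. Numer.
Anal.}, 31:1240--1264, 1994.

\bibitem[Vinet and Zhedanov(2008)]{vinet08}
L.~Vinet and A.~Zhedanov. Generalized Bochner theorem: characterization of the
Askey-Wilson polynomials. \emph{J. Comput. Appl. Math.}, 211:45--56, 2008.
arXiv:0712.0069.

\end{thebibliography}

\end{document}
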